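\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\begin{document}

\title{What Does a Learned Matching Policy Maximize?\\
Estimation Noise, Regularization, and Reversed Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner who assigns job seekers to caseworkers can estimate the output of every possible pair and then solve an optimal transport problem, with or without an entropy penalty. This paper asks which objective the resulting policy serves. For locally dependent estimates, we show that in a large market it maximizes an explicit deterministic \emph{perceived output}, which can differ from the true one. A single formula covers all penalty levels, including no penalty. With binary outcomes, perceived output is a concave transformation of the success probability, so estimation noise can turn complements into substitutes. We locate the reversal exactly. In a benchmark with $n$ individuals per side, $k$ observations behind each estimate and complementarity $\gamma$, suppose that $k\gamma^2$ diverges but stays below $(8-\epsilon)\log n$. The learned policy then switches from the best matching to the \emph{worst} one as the inverse penalty crosses $k\gamma$. The constant $8$ is sharp, and the reversal can occur with a rate-optimal regression estimator. Setting the inverse penalty to $\sqrt k$ attains the first best whenever $k\gamma^2\to\infty$.
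\end{abstract}

\section{Introduction}

An employment agency that assigns job seekers to caseworkers does not know the job-finding probability of each pair. It has estimates, and it must choose $n$ pairs out of $n^2$. The pairs that look best tend to be those whose estimates are too high, and some kinds of pairs have more room to be overestimated than others. Selection on noise may therefore change the aggregate pattern of who is matched with whom, even if every estimate is unbiased.

Hazard and Kitagawa (2025), henceforth HK, propose to learn a matching policy by optimal transport with an estimated cost and an entropy penalty of weight $1/\eta$. They bound regret by an estimation term that grows exponentially in $\eta$, plus a regularization bias $\log n/\eta$. An upper bound cannot tell whether a large $\eta$ really does harm, and their simulations are mixed. Stronger regularization raises small-sample welfare in their first design and has no clear effect in their second.

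This paper asks what the learned policy maximizes. We show that it behaves like an oracle that has been handed the wrong production function. If $\Lambda_{ij}$ is the cumulant generating function of the estimated output of pair $(i,j)$, that production function is
\begin{equation}\label{eq:intro}
u_{ij}=\inf_{0<\lambda\le\eta}\left\{\frac{\Lambda_{ij}(\lambda)}{\lambda}+\Big(\frac1\lambda-\frac1\eta\Big)\log n\right\}.
\end{equation}
We call it the perceived output. Theorem \ref{thm:main} makes the claim precise with a non-asymptotic inequality, valid for every $\eta\in(0,\infty]$ and for any true production function. Theorem \ref{thm:limit} uses it to find the large-market limit of the policy.

For binary outcomes the consequences are stark. Perceived output is then an increasing concave transformation of the success probability. Such a transformation is harmless when each individual can be given her best treatment, since it preserves rankings. Matching depends on cross differences, whose sign it can change. Theorem \ref{thm:sorting} gives conditions under which the learned policy sorts positively or negatively, and in a benchmark technology they meet at $\eta=k\gamma$. There the trade-off in $\eta$ is a jump from the first best to the lowest welfare that any assignment can produce. The unregularized policy needs of order $\log n/\gamma^2$ observations per estimate to avoid this outcome. A suitably regularized policy needs only $k\gg1/\gamma^2$.

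We also apply the results to the technology of HK's first simulation. We exhibit consistent estimators under which the unregularized policy has, in the limit, twice the regret of random matching, while a regularized policy has none.

\subsection{Related literature}

Estimation of optimal assignments is studied by Bhattacharya (2009) and Graham, Imbens, and Ridder (2014). Hundrieser, Mordant, Weitkamp, and Munk (2024) derive limit laws for the value of optimal transport with an estimated cost. We keep HK's policy and welfare criterion. Under more structure on the estimator than HK impose, we replace an upper bound on regret by its exact limit.

The closest mathematical results concern Sinkhorn scaling of random matrices. Landa (2022) and Duan, Lyu, and Powell (2026) show that the scaling of a matrix with independent entries is close to the scaling of its mean. For fixed $\eta$, this identifies $\Lambda_{ij}(\eta)/\eta$ as the relevant output, so the branch $\lambda=\eta$ of (\ref{eq:intro}) is implicit in their work. Their conditions keep the mean entries comparable to one another, which fails when the penalty is small enough for the policy to concentrate. We treat that regime. In part of it the mean matrix gives the wrong answer, and the other branch of (\ref{eq:intro}) takes over. For the unregularized problem, Mordant and Segers (2021) and Lifshits and Mordant (2022) find the asymptotic optimal \emph{value} with identically distributed entries. We describe the \emph{optimizer} with heterogeneous entries. For a single distribution, (\ref{eq:intro}) is the free energy of the random energy model of Derrida (1981). At $\eta=\infty$ it is the entropic value-at-risk of Ahmadi-Javid (2012).

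That optimized estimates overstate welfare is well understood (Smith and Winkler, 2006; Andrews, Kitagawa, and McCloskey, 2024; Bastani, Bastani, and McLaughlin, 2026). Gupta and Rusmevichientong (2021) show that plug-in solutions of large linear programs can also be poor decisions when every estimate has low precision. In our results precision diverges, and the failure is driven by the growing number of potential partners. Choo and Siow (2006) and Galichon and Salani\'e (2022) derive entropy terms from idiosyncratic shocks to match surplus, and Peng and Garg (2024) show that the tails of evaluation noise govern large stable matchings.

Finally, supermodularity makes positive sorting efficient (Becker, 1973), but search frictions call for stronger forms of complementarity (Shimer and Smith, 2000; Eeckhout and Kircher, 2010). We find that estimation error imposes a requirement of the same kind on a frictionless planner.

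\section{Framework}

\subsection{The planner's problem and the learned policy}

There are $n\ge2$ job seekers with characteristics $X_i\in\mathcal X$ and $n$ caseworkers with characteristics $W_j\in\mathcal W$. Their empirical distributions are $\mu_n$ and $\nu_n$. The expected output of a pair is $p_{ij}=p(X_i,W_j)$; HK's cost is $1-p$. A policy $\pi\in\Pi(\mu_n,\nu_n)$ is a nonnegative $n\times n$ matrix whose rows and columns sum to $1/n$. We also view it as a distribution on $\mathcal X\times\mathcal W$. Its welfare is $\pi(p)=\sum_{i,j}\pi_{ij}p_{ij}$, and $\pi_n^*$ denotes a welfare maximizer. Following HK, we measure performance by the regret $\pi_n^*(p)-\pi(p)$ and by the relative gain over random matching,
\[
G(\pi)=\frac{\pi(p)-(\mu_n\otimes\nu_n)(p)}{\pi_n^*(p)-(\mu_n\otimes\nu_n)(p)}.
\]

Given estimates $\hat p_{ij}$ and $\eta\in(0,\infty]$, the learned policy is
\[
\hat\pi\in\arg\max_{\pi\in\Pi(\mu_n,\nu_n)}\Big\{\pi(\hat p)-\frac1\eta\sum_{i,j}\pi_{ij}\log(n^2\pi_{ij})\Big\},
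\]
where $1/\infty=0$. The case $\eta=\infty$ is the \emph{plug-in} policy. Let $\hat\rho_{ij}=n^2\hat\pi_{ij}$, and note that $\hat\rho_{ij}\le n$. By duality there are data-dependent prices $f,g\in\mathbb R^n$ such that
\begin{equation}\label{eq:dual}
\begin{aligned}
&\hat\rho_{ij}=e^{\eta(\hat p_{ij}-f_i-g_j)}&&\text{if }\eta<\infty,\\
&f_i+g_j\ge\hat p_{ij},\ \text{with equality when }\hat\rho_{ij}>0,&&\text{if }\eta=\infty.
\end{aligned}
\end{equation}
As $\eta\to\infty$, the policy converges to the plug-in solution of maximal entropy (Peyr\'e and Cuturi, 2019, Proposition 4.1).

\subsection{The estimator}

We condition on all characteristics, in the market and in the training sample, so the estimates are random only through the training outcomes. We assume throughout that $\Lambda_{ij}(\lambda)=\log E[e^{\lambda\hat p_{ij}}]$ is finite for all $\lambda$. Define
\[
I_{ij}(\lambda)=\lambda\Lambda_{ij}'(\lambda)-\Lambda_{ij}(\lambda)=\int_0^\lambda t\Lambda_{ij}''(t)\,dt .
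\]
This is the Kullback--Leibler divergence incurred by tilting the law of $\hat p_{ij}$ with the density $e^{\lambda\hat p_{ij}-\Lambda_{ij}(\lambda)}$.

\begin{Assumption}\label{as:dep}
The $n^2$ pairs can be partitioned into $D$ classes such that the estimates within each class are mutually independent.
\end{Assumption}

\begin{Assumption}\label{as:tail}
For some $A>0$, $\lambda^2\Lambda_{ij}''(\lambda)\le A\,I_{ij}(\lambda)$ for all $\lambda>0$ and all $(i,j)$.
\end{Assumption}

Cell means, nearest neighbor averages, and kernel and local polynomial regressions are weighted sums of independent training outcomes. They satisfy Assumption \ref{as:dep} if each estimate shares observations with fewer than $D$ others, by greedy coloring. The next lemma takes care of Assumption \ref{as:tail}. All proofs are in Appendix \ref{app}.

\begin{Lemma}\label{lem:tail}
Let each $\hat p_{ij}$ be a linear combination of independent outcomes. Assumption \ref{as:tail} holds with $A=2$ if the outcomes are Gaussian. It holds with $A=2/\kappa$ if they are Bernoulli with success probabilities in $[\kappa,1-\kappa]$.
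\end{Lemma}

Our limit results take $\log D=o(\log n)$, so that the estimator tells most individuals apart. Coarser cell means are covered as well. If each side is divided into $M$ equal cells, the learned policy aggregates to the learned policy of the $M\times M$ market of cells, and the results apply with $M$ in place of $n$.

\section{The objective of the learned policy}

\subsection{Perceived output}

For $b\ge0$, define
\begin{equation}\label{eq:u}
u_{ij}(b)=\inf_{0<\lambda\le\eta,\ \lambda<\infty}\left\{\frac{\Lambda_{ij}(\lambda)}{\lambda}+\Big(\frac1\lambda-\frac1\eta\Big)b\right\},
\end{equation}
so that perceived output is $u_{ij}=u_{ij}(\log n)$. The function $u_{ij}(\cdot)$ is nondecreasing and concave, with $u_{ij}(0)=E[\hat p_{ij}]$. The expression in braces has derivative $(I_{ij}(\lambda)-b)/\lambda^2$. Hence, for $b>0$, the infimum is attained at
\begin{equation}\label{eq:lambda}
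\lambda_{ij}(b)=\sup\{\lambda\le\eta: I_{ij}(\lambda)\le b\}
\end{equation}
whenever this number is finite. In that case $u_{ij}(b)=\Lambda_{ij}'(\lambda)-I_{ij}(\lambda)/\eta$ at $\lambda=\lambda_{ij}(b)$.

The last expression has a simple reading. By favoring lucky pairs, the policy tilts the distribution of the estimates it selects. It collects the tilted mean $\Lambda'_{ij}$ and pays the penalty $I_{ij}/\eta$. It would like to tilt by $\eta$, but a job seeker has only $n$ potential partners, so the divergence cannot exceed $\log n$.

Fix $s>0$ and set
\[
b^+=\log n+s,\qquad b^-=\log n-s-\log(4D\log n)-4\sqrt{A\log n}.
\]
The next two propositions show that the prices computed from the noisy estimates are approximately optimal prices for perceived output. The first is complementary slackness, and it needs neither assumption. The second is dual feasibility.

\begin{Proposition}\label{prop:upper}
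For every $\eta\in(0,\infty]$,
\[
E\Big[\hat\pi\big\{(i,j): f_i+g_j>u_{ij}(b^+)+s/\eta\big\}\Big]\le e^{-s}.
\]
\end{Proposition}

\begin{Proposition}\label{prop:lower}
Under Assumptions \ref{as:dep} and \ref{as:tail}, if $b^->0$, then for every $\eta\in(0,\infty]$,
\[
E\Big[n^{-2}\,\#\big\{(i,j): f_i+g_j<u_{ij}(b^-)-s/\eta\big\}\Big]\le 6e^{-s}.
\]
\end{Proposition}

The two bounds refer to different distributions over pairs. They can be combined because, given two independent draws from $\hat\pi$, the job seeker of one and the caseworker of the other form a uniformly distributed pair.

\begin{Theorem}\label{thm:main}
Suppose that Assumptions \ref{as:dep} and \ref{as:tail} hold, $b^->0$, and $\eta\in(0,\infty]$. Given the data, draw $L$ pairs $(i_1,j_1),\dots,(i_L,j_L)$ independently from $\hat\pi$. With probability at least $1-6L^2e^{-s}$ over the data and the draws, every permutation $\sigma$ of $\{1,\dots,L\}$ satisfies
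\begin{equation}\label{eq:main}
\sum_{l=1}^L u_{i_lj_{\sigma(l)}}(b^-)\le\sum_{l=1}^L u_{i_lj_l}(b^+)+\frac{2Ls}{\eta}.
\end{equation}
If Assumption \ref{as:tail} holds only on a set $\mathcal P$ of pairs, the same is true for those $\sigma$ whose newly formed pairs lie in $\mathcal P$.
\end{Theorem}

Thus a random group of matched individuals cannot be rematched so as to raise perceived output appreciably. Concavity gives
\begin{equation}\label{eq:gap}
|u_{ij}(b^\pm)-u_{ij}|\le\Big|\frac{b^\pm}{\log n}-1\Big|\,\big(u_{ij}-E[\hat p_{ij}]\big).
\end{equation}
For fixed $s$ and $A$, and $\log D=o(\log n)$, the use of $b^\pm$ therefore costs a vanishing fraction of the distortion being measured. The numerical constants are conservative, and we use the theorem only for large $n$.

\subsection{Large markets}

From now on $n\to\infty$. The technology, the estimator and $\eta$ may all depend on $n$.

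\begin{Theorem}\label{thm:limit}
Let $\mathcal X$ and $\mathcal W$ be compact metric spaces, with $\mu_n\to\mu$ and $\nu_n\to\nu$ weakly. Let Assumptions \ref{as:dep} and \ref{as:tail} hold with $A$ fixed and $\log D=o(\log n)$. Suppose that there are scales $d_n>0$ with $\eta d_n\to\infty$, numbers $\alpha_{ni},\alpha'_{nj}$, and a continuous function $U$ such that, uniformly in $(i,j)$,
\[
u_{ij}=\alpha_{ni}+\alpha'_{nj}+d_nU(X_i,W_j)+o(d_n),\qquad u_{ij}-E[\hat p_{ij}]=O(d_n).
\]
Then $\hat\pi$ converges weakly, in probability, to the set $\arg\max_{\pi\in\Pi(\mu,\nu)}\pi(U)$.
\end{Theorem}

As an illustration, let $p$ and $\varsigma\ge0$ be fixed continuous functions. Let $\hat p_{ij}$ be Gaussian with mean $p_{ij}$ and variance $\varsigma^2(X_i,W_j)/(2\log n)$, so that it is unbiased and consistent. If $\eta\to\infty$ and $\eta/(2\log n)\to t\in[0,\infty]$, evaluating (\ref{eq:u}) shows that the theorem applies with $d_n=1$ and
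\[
U=p+\begin{cases}t\varsigma^2/2&\text{if }\varsigma<1/t,\\ \varsigma-1/(2t)&\text{if }\varsigma\ge1/t.\end{cases}
\]
When $U$ has a unique optimal coupling $\pi_U$, regret converges to $\max_{\pi\in\Pi(\mu,\nu)}\pi(p)-\pi_U(p)$. For $t=0$, regret vanishes whatever $\varsigma$ is.

The plug-in policy maximizes $p+\varsigma$. Its regret vanishes for every $p$ if and only if $\varsigma$ is additively separable on the support of $\mu\otimes\nu$. Sufficiency is clear. For necessity, take $p=-\varsigma/2$ up to a constant, so that the policy minimizes welfare in the limit. Minimal and maximal welfare differ, because the couplings with densities $1\pm\epsilon\tilde\varsigma$ yield different welfare, where $\tilde\varsigma\ne0$ is the residual from projecting $\varsigma$ on additive functions. In this example, then, regularization is needed only because of the non-additive part of the standard errors.

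\section{Binary outcomes: when sorting is reversed}

With binary outcomes the variance is tied to the mean, so standard errors are non-additive even in a perfectly balanced experiment. Define
\[
\psi_\lambda(p)=\frac1\lambda\log\big(1+(e^\lambda-1)p\big),\qquad\psi_0(p)=p .
\]
If $\hat p_{ij}$ is the mean of $k$ independent Bernoulli$(p_{ij})$ outcomes, then $u_{ij}(b)=\phi_{b/k}(p_{ij})$, where
\begin{equation}\label{eq:phi}
\phi_\beta(p)=\inf_{0<\lambda\le\tau,\ \lambda<\infty}\Big\{\psi_\lambda(p)+\Big(\frac1\lambda-\frac1\tau\Big)\beta\Big\},\qquad\tau=\eta/k.
\end{equation}
This function is nondecreasing and concave in $p$. The planner cares only about the average job-finding rate, yet her policy acts as if she were averse to inequality in it.

\begin{Assumption}\label{as:binary}
The characteristics are ranks, $X_i=i/n$ and $W_j=j/n$. Each $\hat p_{ij}$ is the mean of $k$ independent Bernoulli outcomes whose success probabilities are within $\Delta$ of $p_{ij}$, where $\Delta\to0$. Assumption \ref{as:dep} holds with $\log D=o(\log n)$. On a fixed square $S\subset[0,1]^2$ and for a fixed $\kappa>0$, we have $\kappa\le p\le1-\kappa$, and $p$ increases in each argument with slope at least $\kappa$.
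\end{Assumption}

Call $p$ \emph{$\gamma$-supermodular} if $\psi_\gamma\circ p$ is supermodular on $S$, and \emph{$\gamma$-submodular} if it is submodular there. The case $\gamma=0$ is Becker's condition, and the limit $\gamma\to\infty$ is log-supermodularity.

Two points $(x,w)$ and $(x',w')$ are concordant if $(x-x')(w-w')>0$, and discordant if this product is negative. We say that $\hat\pi$ \emph{sorts positively} if the probability that two independent draws from it lie in $S$ and are discordant tends to zero. It \emph{sorts negatively} if the same holds for concordant draws.

\begin{Theorem}\label{thm:sorting}
Let Assumption \ref{as:binary} hold. Let $\gamma\ge0$ be a bounded sequence, fix $\epsilon>0$, and put
\[
\lambda_n=\min\Big\{\frac\eta k,\ \sqrt{\frac{8\log n}{k}}\Big\}.
\]
\begin{enumerate}
\item[(i)] Suppose that $p$ is $\gamma$-submodular, $k\to\infty$, $\eta/\sqrt k\to\infty$ and $\Delta=o(\lambda_n)$. If $\lambda_n\ge(1+\epsilon)\gamma$, then $\hat\pi$ sorts negatively.
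\item[(ii)] Suppose that $p$ is $\gamma$-supermodular with $\gamma>0$, $\eta\gamma\to\infty$ and $\Delta=o(\gamma)$. Then $\hat\pi$ sorts positively if either
\begin{enumerate}
\item[(a)] $\eta\le(1-\epsilon)\min\{k\gamma,\sqrt{8k\log n}\}$, or
\item[(b)] $\gamma\to0$ and $k\gamma^2\ge(1+\epsilon)\log n/(8v^3)$, where $v=\inf_S p(1-p)$.
\end{enumerate}
\end{enumerate}
In (i) with $\eta=\infty$, $\hat\pi$ is the plug-in solution of maximal entropy. If $k/\log n\to\infty$, it may be any plug-in solution.
\end{Theorem}

Part (ii)(a) yields a tuning rule that does not require knowing $\gamma$. The choice $\eta=\sqrt k$ makes the penalty weight proportional to the standard error of one estimate. It sorts positively under every $\gamma$-supermodular technology with $k\gamma^2\to\infty$ and $\Delta=o(\gamma)$, however fast the market grows.

Part (i) with $\gamma=0$ is a warning about interpreting estimated policies. If $p$ is additive, all matchings are equally good. The plug-in policy nevertheless recommends perfect negative sorting whenever $k\to\infty$ and the smoothing bias is $o(\sqrt{\log n/k})$.

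\section{Examples}

Both examples can be generated as follows. Draw $N$ training matches with characteristics uniform on $[0,1]^2$, and let $\hat p$ be the $k$-nearest neighbor average. Suppose that $n^2(k+\log n)=o(N)$. By Chernoff's inequality and a union bound, with probability tending to one all $n^2$ neighborhoods have radius $O(\sqrt{(k+\log n)/N})=o(1/n)$. They are then disjoint, so $D=1$, and $\Delta=O(\sqrt{(k+\log n)/N})$ for Lipschitz $p$.

In both examples, $p$ is an additive function plus a positive multiple of $xw$. The relative gain $G(\pi)$ is therefore the correlation of the two ranks under $\pi$. It equals $1$ at the best assignment and $-1$ at the worst.

\subsection{A benchmark with an exact threshold}

Let $a$ be a fixed positive, strictly increasing, affine function on $[0,1]$, and let
\begin{equation}\label{eq:bench}
p(x,w)=a(x)+a(w)+(e^\gamma-1)\,a(x)a(w).
\end{equation}
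Here $\gamma>0$ is bounded, and we require $p$ to be bounded away from one.

\begin{Corollary}\label{cor:bench}
Let Assumption \ref{as:binary} hold for (\ref{eq:bench}) with $S=[0,1]^2$ and $\Delta=o(\gamma)$. Suppose that $k\gamma^2\to\infty$ and $k\gamma^2\le(8-\epsilon)\log n$. Then, in probability,
\[
G(\hat\pi)\to\begin{cases}+1&\text{if }\eta\gamma\to\infty\text{ and }\eta\le(1-\epsilon)k\gamma,\\ -1&\text{if }(1+\epsilon)k\gamma\le\eta\le\infty.\end{cases}
\]
Ties at $\eta=\infty$ are treated as in Theorem \ref{thm:sorting}. The statement is false if $8$ is replaced by any larger constant.
\end{Corollary}

The reversal does not require a badly tuned regression. Take $k\sim N^{1/2}$, which attains the minimax mean squared error rate for Lipschitz functions of two variables. Take $n\sim N^{1/5}$ and $\gamma=N^{-1/4}(\log N)^{1/4}$. The corollary applies. With the same estimates, every plug-in solution is asymptotically the worst assignment, and the policy with $\eta=\sqrt k$ is asymptotically the best. The welfare at stake here is of order $\gamma$. In the next example it does not vanish.

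\subsection{The simulation designs of Hazard and Kitagawa}

HK's first design has $p(x,w)=(x^2+w^2+xw)/3$. This function is supermodular, but its logarithm is submodular.

\begin{Corollary}\label{cor:HK}
For this technology, let the market and the estimator be as in Assumption \ref{as:binary}, with $k\to\infty$ and $k=o(\log n)$. Then, in probability,
\[
G(\hat\pi)\to\begin{cases}+1&\text{if }\eta\to\infty\text{ and }\eta\le(1-\epsilon)k\log(3/2),\\ -1&\text{if }\eta/k\to\infty.\end{cases}
\]
In the second case, which includes the maximal entropy plug-in policy, regret converges to $1/18$. The regret of random matching converges to $1/36$.
\end{Corollary}

HK's second design is calibrated to $p(0.2,0)=0.20$, $p(0.4,0)=0.40$, $p(0.2,1)=0.22$ and $p(0.4,1)\in\{0.44,0.48,0.52\}$. Since $0.20\times0.44=0.22\times0.40$, these four values are log-supermodular in all three cases. No transformation $\psi_\lambda$ reverses their cross difference. The contrast agrees with HK's finding that regularization helps in the first design and not visibly in the second. We offer it only as a possible explanation, because their markets are small and their boosted trees fall outside our assumptions.

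\section{Conclusion}

A matching policy learned from local estimates maximizes a perceived output that depends on the sampling distribution of the estimates, the penalty, and the size of the market. With binary outcomes this objective understates complementarity. The entropy penalty limits the understatement, and it can make the difference between the best and the worst assignment.

Three questions remain open. First, we do not describe the transition within the window $\eta=(1+o(1))k\gamma$. Second, estimators that pool information globally violate Assumption \ref{as:dep}, and it is not clear what should replace $\log n$ for them. Third, guidance for markets of a few hundred individuals would require sharper constants than those of Theorem \ref{thm:main}.

\section*{Appendix}
\appendix
\section{Proofs}\label{app}

\subsection{Lemma \ref{lem:tail}}
\begin{proof}
Both $\lambda^2\Lambda''(\lambda)$ and $I(\lambda)$ are additive over independent summands and unchanged by shifts. Multiplying a variable by a positive constant only rescales $\lambda$. A Bernoulli outcome $Y$ with a negative weight can be replaced by $1-Y$. It thus suffices to treat one outcome with unit weight.

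For a Gaussian outcome, $\Lambda''$ is constant and $I=\lambda^2\Lambda''/2$. For a Bernoulli outcome, $\Lambda''(t)=q_t(1-q_t)$, where the tilted success probability $q_t$ increases in $t$. For $0\le t\le\lambda$ we have $q_t\ge\kappa\ge\kappa q_\lambda$ and $1-q_t\ge1-q_\lambda$. Hence $I(\lambda)\ge\kappa\lambda^2\Lambda''(\lambda)/2$.
\end{proof}

\subsection{Proposition \ref{prop:upper}}
\begin{proof}
Fix $(i,j)$ and a finite $\lambda\in(0,\eta]$. By (\ref{eq:dual}) and $\hat\rho_{ij}\le n$, whether or not $\eta$ is finite,
\[
\hat\rho_{ij}\le n^{1-\lambda/\eta}\,e^{\lambda(\hat p_{ij}-f_i-g_j)}.
\]
Put $t_\lambda=\Lambda_{ij}(\lambda)/\lambda+(1/\lambda-1/\eta)b^++s/\eta$. Then $\lambda t_\lambda=\Lambda_{ij}(\lambda)+(1-\lambda/\eta)\log n+s$, and so
\[
E\big[\hat\rho_{ij}1\{f_i+g_j>t_\lambda\}\big]\le e^{-s}E\big[e^{\lambda\hat p_{ij}-\Lambda_{ij}(\lambda)}\big]=e^{-s}.
\]
Let $t_\lambda$ decrease to its infimum $u_{ij}(b^+)+s/\eta$, apply monotone convergence, and average over $(i,j)$.
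\end{proof}

\subsection{Proposition \ref{prop:lower}}
\begin{proof}
We count only pairs in a set $\mathcal P$ on which Assumption \ref{as:tail} holds. Put
\[
r=\sqrt{A\log n},\qquad b_0=b^-+2r\le\log n,\qquad m=e^{b^-+4r}=\frac{ne^{-s}}{4D\log n},
\]
and fix $\zeta>0$.

\emph{Step 1: a truncated tilt.} For each pair in $\mathcal P$ we construct a function $T_{ij}$ of $\hat p_{ij}$ such that
\begin{equation}\label{eq:T}
0\le T_{ij}\le m,\qquad E[T_{ij}]\ge\tfrac34,\qquad \hat p_{ij}\ge u_{ij}(b^-)-\zeta+\frac{\log T_{ij}}{\eta}\ \text{ on }\{T_{ij}>0\}.
\end{equation}
Drop the indices. Take $\lambda=\lambda(b_0)$ from (\ref{eq:lambda}) if it is finite. Otherwise $\eta=\infty$ and $I\le b_0$ everywhere, and we take $\lambda=b_0/\zeta$. Set
\[
Z=\lambda\hat p-\Lambda(\lambda),\qquad T=e^Z\,1\{|Z-I(\lambda)|\le2r\}.
\]
Since $I(\lambda)\le b_0$, we have $T\le m$. Under the law tilted by $e^Z$, the variable $Z$ has mean $I(\lambda)$ and variance $\lambda^2\Lambda''(\lambda)\le Ab_0\le r^2$. Chebyshev's inequality gives $E[T]\ge3/4$.

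Using this $\lambda$ in (\ref{eq:u}) yields
\[
\hat p-u(b^-)\ge\frac Z\eta+\Big(\frac1\lambda-\frac1\eta\Big)(Z-b^-).
\]
Consider the last term on $\{T>0\}$, where $Z=\log T$. It is zero if $\lambda=\eta$. If $\lambda(b_0)<\eta$, then $I(\lambda)=b_0$ and $Z\ge b_0-2r=b^-$, so it is nonnegative. In the remaining case it is at least $-(2r+b^-)/\lambda=-\zeta$. This proves (\ref{eq:T}).

\emph{Step 2: prices generate few sets.} Let $t_{ij}=u_{ij}(b^-)-\zeta-s/\eta$. Let $\mathcal V$ be the nonrandom family of sets $\{(i,j)\in\mathcal P:f'_i+g'_j<t_{ij}\}$, as $f',g'$ range over $\mathbb R^n$. View pairs as edges of the complete bipartite graph.

The family cannot shatter a cycle. Split the cycle into its two alternating edge sets $E_1$ and $E_2$. The sums of $f'_i+g'_j$ over $E_1$ and over $E_2$ are equal. A member of $\mathcal V$ that contains $E_1$ and misses $E_2$ therefore forces $\sum_{E_1}t_{ij}>\sum_{E_2}t_{ij}$, and the opposite pattern forces the opposite inequality.

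Every shattered set is thus a forest and has at most $2n-1$ edges. By the lemma of Sauer (1972), a family of subsets of an $n^2$-point set with this property has at most $\sum_{l\le2n-1}\binom{n^2}{l}\le(n^2+1)^{2n-1}\le n^{4n}$ members.

\emph{Step 3: a uniform bound.} For $V\in\mathcal V$, let $\Xi_V=\sum_V(3/8-T_{ij})$. Since $e^{-y}\le1-y/2$ on $[0,1]$, (\ref{eq:T}) gives $E[e^{(3/8-T_{ij})/m}]\le1$. Independence within the classes of Assumption \ref{as:dep} and H\"older's inequality across them, as in Janson (2004), give $E[e^{\Xi_V/(mD)}]\le1$. By Jensen's inequality,
\[
E\Big[\max_{V\in\mathcal V}\Xi_V\Big]\le mD\log|\mathcal V|\le4mDn\log n=n^2e^{-s}.
\]

\emph{Step 4: conclusion.} Let $\hat V\in\mathcal V$ be the set generated by the actual prices. If $(i,j)\in\hat V$ and $T_{ij}>0$, then (\ref{eq:T}) gives $\hat p_{ij}-f_i-g_j>(s+\log T_{ij})/\eta$. By (\ref{eq:dual}), this is impossible when $\eta=\infty$, and it means $T_{ij}<e^{-s}\hat\rho_{ij}$ when $\eta<\infty$. In both cases $\sum_{\hat V}T_{ij}\le n^2e^{-s}$. With Step 3, we obtain $\frac38E|\hat V|\le2n^2e^{-s}$. Let $\zeta\downarrow0$.
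\end{proof}

\subsection{Theorem \ref{thm:main}}
\begin{proof}
Given the data, $(i_l,j_l)$ has law $\hat\pi$, and $(i_l,j_{l'})$ is uniform on the $n^2$ pairs for $l\ne l'$. By the two propositions, outside an event of probability at most $Le^{-s}+6L(L-1)e^{-s}$,
\[
f_{i_l}+g_{j_l}\le u_{i_lj_l}(b^+)+\frac s\eta,\qquad f_{i_l}+g_{j_{l'}}\ge u_{i_lj_{l'}}(b^-)-\frac s\eta .
\]
The first inequality holds for all $l$, and the second for all $l\neq l'$ with $(i_l,j_{l'})\in\mathcal P$. Sum both over the indices moved by $\sigma$, with $l'=\sigma(l)$. The prices cancel. For the fixed points of $\sigma$, use $u_{ij}(b^-)\le u_{ij}(b^+)$.
\end{proof}

\subsection{Theorem \ref{thm:limit}}
\begin{proof}
For $\zeta>0$, let $O_{L,\zeta}$ be the open set of $L$-tuples of points of $\mathcal X\times\mathcal W$ for which some rematching raises the sum of $U$ by more than $\zeta$. Fix $s$. By (\ref{eq:gap}), $u_{ij}(b^\pm)=u_{ij}+o(d_n)$ uniformly. Divide (\ref{eq:main}) by $d_n$. The additive terms cancel, and we obtain $\limsup_n E[\hat\pi^{\otimes L}(O_{L,\zeta})]\le6L^2e^{-s}$. As $s$ is arbitrary, the expectation tends to zero.

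Every subsequence therefore has a further subsequence along which, almost surely, $\hat\pi^{\otimes L}(O_{L,\zeta})\to0$ for all $L$ and all rational $\zeta>0$. Any weak limit point $\pi$ along it belongs to $\Pi(\mu,\nu)$. By the portmanteau theorem, $\pi^{\otimes L}(O_{L,\zeta})=0$, so the support of $\pi$ is cyclically monotone for the cost $-U$. For a continuous cost on compact spaces, a coupling with cyclically monotone support is optimal (Villani, 2009, Theorem 5.10). Weak compactness completes the proof.
\end{proof}

\subsection{Theorem \ref{thm:sorting}}
\begin{proof}
Fix $s,\delta>0$. Constants $c,C>0$ depend only on $\kappa$, $\delta$, $\epsilon$ and the bound on $\gamma$, and all estimates are uniform over $S$. Put $\beta=\log n/k$ and $\beta^\pm=b^\pm/k=(1+o(1))\beta$. For large $n$ we have $\Delta\le\kappa/2$, so Assumption \ref{as:tail} holds with $A=4/\kappa$ for the pairs in $S$. The ratio $\Lambda_{ij}(k\lambda)/(k\lambda)$ is the average of $\psi_\lambda$ over the $k$ success probabilities. Hence
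\begin{equation}\label{eq:sandwich}
\phi_{b/k}(p_{ij}-\Delta)\le u_{ij}(b)\le\phi_{b/k}(p_{ij}+\Delta).
\end{equation}

\emph{Reduction.} The marginals of $\hat\pi$ are uniform. Two draws are therefore within $\delta$ of each other in some coordinate with probability at most $4\delta+2/n$. Otherwise, if both lie in $S$, they are opposite corners of a rectangle in $S$ with sides at least $\delta$. We show that, for large $n$, such draws violate (\ref{eq:main}) with $L=2$ if they are concordant in case (i), or discordant in case (ii). The probability in the definition of sorting then has limit superior at most $4\delta+24e^{-s}$. Letting $\delta\to0$ and $s\to\infty$ proves the theorem.

\emph{Curvature.} Let $p_0$ and $p_1$ be the values of $p$ at the lowest and highest corners of the rectangle, and $z_1,z_2$ its values at the other two. Then $p_0+\kappa\delta\le z_l\le p_1-\kappa\delta$. For $l=1,2$, define
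\[
\Gamma_l(\psi)=\psi(z_l)-\omega_l\psi(p_1)-(1-\omega_l)\psi(p_0),
\]
where $\omega_l\in(0,1)$ is chosen so that $\Gamma_l(\psi_\gamma)=0$. If $p$ is $\gamma$-submodular, then $\omega_1+\omega_2\ge1$. If it is $\gamma$-supermodular, then $\omega_1+\omega_2\le1$.

We compare curvatures as in Pratt (1964). For increasing $\psi$ with Lipschitz derivative, let $R[\psi]=-\psi''/\psi'$. We have
\[
R[\psi_\lambda](p)=\frac{e^\lambda-1}{1+(e^\lambda-1)p}=\lambda\psi_\lambda'(p).
\]
It follows that, on $[\kappa/2,1]$, $\psi'_\lambda$ lies between $c\min(1,1/\lambda)$ and $C\min(1,1/\lambda)$. Moreover, $R[\psi_\lambda]-R[\psi_\gamma]$ has the sign of $\lambda-\gamma$, and its absolute value is at least $|e^{-\gamma}-e^{-\lambda}|\ge c\min(|\lambda-\gamma|,1)$.

The second derivative of $\psi\circ\psi_\gamma^{-1}$ at $\psi_\gamma(p)$ equals $-\psi'(R[\psi]-R[\psi_\gamma])/(\psi_\gamma')^2$ at $p$. Since $\psi_\gamma'$ is bounded above and away from zero, for any $\xi>0$ and either choice of sign,
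\begin{equation}\label{eq:curv}
\pm\,\psi'\,(R[\psi]-R[\psi_\gamma])\ge\xi\ \text{ a.e.\ on }[p_0,p_1]\quad\Longrightarrow\quad\pm\,\Gamma_l(\psi)\ge c\,\xi .
\end{equation}

Finally, let $\iota_p(\lambda)=\int_0^\lambda t\,q_t(1-q_t)\,dt$ be the function $I$ of one Bernoulli$(p)$ outcome. It increases to $\log(1/p)$, and for $p\in[\kappa/2,1-\kappa/2]$,
\begin{equation}\label{eq:iota}
c\min(\lambda^2,1)\le\iota_p(\lambda)\le\min\{\lambda^2/8,\ \log(2/\kappa)\}.
\end{equation}
By (\ref{eq:lambda}), the minimizer in $\phi_{\beta^\pm}(p)$, when finite, either equals $\tau$ or solves $\iota_p(\lambda)=\beta^\pm$. In particular, it is at least $\min(\tau,\sqrt{8\beta^\pm})$.

\emph{Part (i).} Suppose first that $\eta<\infty$ or $k/\log n\to\infty$. In either case the minimizers are finite for large $n$. Fix $l$, and let $\lambda$ be the minimizer in $\phi_{\beta^-}(z_l-\Delta)$. Then $\lambda\ge(1-o(1))\lambda_n\ge(1+\epsilon/2)\gamma$, so $\lambda-\gamma\ge c\lambda$. Write $h=\min(\lambda,1/\lambda)$. By (\ref{eq:curv}), $\Gamma_l(\psi_\lambda)\ge ch$.

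Using the same $\lambda$ to bound $\phi_{\beta^+}$ from above, we obtain
\begin{multline}\label{eq:key}
\phi_{\beta^-}(z_l-\Delta)-\omega_l\phi_{\beta^+}(p_1+\Delta)-(1-\omega_l)\phi_{\beta^+}(p_0+\Delta)-\frac{2s}\eta\\
\ge ch-C\Delta\min\Big(1,\frac1\lambda\Big)-\Big(\frac1\lambda-\frac1\tau\Big)(\beta^+-\beta^-)-\frac{2s}{\eta}.
\end{multline}
Each of the three terms subtracted on the right is $o(h)$:
\begin{itemize}
\item The first equals $Ch\Delta/\min(\lambda,1)$, and $\Delta=o(\min(\lambda_n,1))$.
\item The second is zero if $\lambda=\tau$. Otherwise $\beta^-\le C\min(\lambda^2,1)=C\lambda h$ by (\ref{eq:iota}), and $\beta^+-\beta^-=o(\beta^-)$.
\item The third is at most $2s/(k\lambda)=2sh/\min(k\lambda^2,k)$. Both $k$ and $k\lambda_n^2=\min(\eta^2/k,8\log n)$ diverge.
\end{itemize}
The left side of (\ref{eq:key}) is therefore positive for large $n$. Add over $l=1,2$, and use $\omega_1+\omega_2\ge1$ and the monotonicity of $\phi_{\beta^+}$. This gives
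\[
\phi_{\beta^-}(z_1-\Delta)+\phi_{\beta^-}(z_2-\Delta)>\phi_{\beta^+}(p_0+\Delta)+\phi_{\beta^+}(p_1+\Delta)+\frac{4s}\eta .
\]
By (\ref{eq:sandwich}), concordant draws violate (\ref{eq:main}).

It remains to treat the maximal entropy plug-in solution for general $k$. For each $n$ it is the limit of the regularized policies. By bounded convergence, there is a finite $\eta_n\ge\sqrt{8k\log n}$ for which the probability of two concordant draws in $S$ is within $1/n$ of its plug-in value. The case already proved applies to $\eta_n$.

\emph{Part (ii).} We find an increasing function $\chi$ such that
\begin{equation}\label{eq:chi}
u_{ij}(b^\pm)=\chi(p_{ij})+o(\gamma)\ \text{ on }S,\qquad\Gamma_l(\chi)\le-c\gamma .
\end{equation}
Since $\omega_1+\omega_2\le1$, this gives $\chi(z_1)+\chi(z_2)\le\chi(p_0)+\chi(p_1)-2c\gamma$. As $s/\eta=o(\gamma)$, discordant draws then violate (\ref{eq:main}).

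Under (a), $\tau\le\sqrt{8\beta^-}$ for large $n$, so $\phi_{\beta^\pm}=\psi_\tau$. Take $\chi=\psi_\tau$. Then (\ref{eq:chi}) follows from (\ref{eq:sandwich}), (\ref{eq:curv}) and $\tau\le(1-\epsilon)\gamma$.

Under (b), $\beta=O(\gamma^2)\to0$. Write $y=p(1-p)$ and take
\[
\chi(p)=p+\inf_{0<\lambda\le\tau}\Big\{\frac{\lambda y}2+\Big(\frac1\lambda-\frac1\tau\Big)\beta\Big\}
=p+\begin{cases}\tau y/2&\text{if }\tau\le\sqrt{2\beta/y},\\ \sqrt{2\beta y}-\beta/\tau&\text{otherwise.}\end{cases}
\]
The minimizer here is $O(\sqrt\beta)$, and by (\ref{eq:iota}) so is the minimizer in $\phi_{\beta^\pm}$. Also $\psi_\lambda(p)=p+\lambda y/2+O(\lambda^2)$. By concavity in $\beta$, as in (\ref{eq:gap}), replacing $\beta$ by $\beta^\pm$ changes $\chi$ by $o(\sqrt\beta)$. Hence $\phi_{\beta^\pm}=\chi+o(\gamma)$. Since $\chi'=1+O(\gamma)$, (\ref{eq:sandwich}) gives the first half of (\ref{eq:chi}).

The derivative of $\chi$ is Lipschitz. On the second branch, $-\chi''=\sqrt{\beta/(8y^3)}$. On the first, $-\chi''=\tau\le\sqrt{2\beta/y}\le\sqrt{\beta/(8y^3)}$, because $y\le1/4$. We have $y\ge v$ on $[p_0,p_1]$, so $R[\chi]\le(1+o(1))\gamma/\sqrt{1+\epsilon}$ there. Since $R[\psi_\gamma]=(1+o(1))\gamma$, (\ref{eq:curv}) gives the second half of (\ref{eq:chi}).
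\end{proof}

\subsection{Corollaries \ref{cor:bench} and \ref{cor:HK}}
\begin{proof}
Suppose that $\hat\pi$ sorts negatively on $[\delta,1-\delta]^2$ for every small $\delta>0$. Because the marginals are uniform, the overall probability of two concordant draws tends to zero. As in the proof of Theorem \ref{thm:limit}, limit points of $\hat\pi$ then have uniform marginals and no two concordant points in their support. The only such distribution is that of $(X,1-X)$ with $X$ uniform. Hence $G(\hat\pi)\to-1$ in probability. In the same way, positive sorting gives $G(\hat\pi)\to1$.

For (\ref{eq:bench}), put $\theta=e^\gamma-1$. Then $1+\theta p=(1+\theta a(x))(1+\theta a(w))$, so $p$ is both $\gamma$-supermodular and $\gamma$-submodular. The hypothesis gives $\sqrt{8\log n/k}\ge\gamma\sqrt{8/(8-\epsilon)}$. The first limit now follows from Theorem \ref{thm:sorting}(ii)(a). The second follows from part (i), since $k\to\infty$ and $\eta/\sqrt k\ge\sqrt{k\gamma^2}\to\infty$.

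For sharpness, fix $K>8$, and let $\gamma\to0$ with $k\gamma^2/\log n\to K$. Take $a(x)=1/4+\zeta x$. For small $\zeta>0$, $v$ is close enough to $1/4$ that $\limsup 1/(8v^3)<K$. By part (ii)(b), the plug-in policy has $G(\hat\pi)\to1$.

For $p=(x^2+w^2+xw)/3$, Assumption \ref{as:binary} holds on each square $[\delta,1-\delta]^2$. The cross derivative of $\log(1+\theta p)$ has the sign of
\[
(1+\theta p)p_{xw}-\theta p_xp_w=\tfrac19\big[3-\theta(x^2+w^2+4xw)\big].
\]
On that square, $p$ is thus $\gamma$-supermodular for $\gamma=\log(3/2)$, and $\gamma$-submodular for $\gamma=\log(1+1/(2\delta^2))$. Since $k=o(\log n)$, part (ii)(a) gives the first limit. If $\eta/k\to\infty$, then $\lambda_n\to\infty$, and part (i) gives the second. The limiting mean of $xw/3$ is $1/9$ under positive sorting, $1/12$ under random matching and $1/18$ under negative sorting, which yields the stated regrets.
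\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahmadi-Javid, A. (2012): ``Entropic value-at-risk: a new coherent risk measure,'' \emph{Journal of Optimization Theory and Applications}, 155.

Andrews, I., T. Kitagawa, and A. McCloskey (2024): ``Inference on winners,'' \emph{Quarterly Journal of Economics}, 139.

Bastani, H., O. Bastani, and B. McLaughlin (2026): ``Winner's curse drives false promises in data-driven decisions,'' arXiv:2602.08892.

Becker, G. S. (1973): ``A theory of marriage: Part I,'' \emph{Journal of Political Economy}, 81.

Bhattacharya, D. (2009): ``Inferring optimal peer assignment from experimental data,'' \emph{Journal of the American Statistical Association}, 104.

Choo, E. and A. Siow (2006): ``Who marries whom and why,'' \emph{Journal of Political Economy}, 114.

Derrida, B. (1981): ``Random-energy model: an exactly solvable model of disordered systems,'' \emph{Physical Review B}, 24.

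Duan, D., H. Lyu, and W. Powell (2026): ``Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schr\"odinger bridges,'' arXiv:2604.23461.

Eeckhout, J. and P. Kircher (2010): ``Sorting and decentralized price competition,'' \emph{Econometrica}, 78.

Galichon, A. and B. Salani\'e (2022): ``Cupid's invisible hand: social surplus and identification in matching models,'' \emph{Review of Economic Studies}, 89.

Graham, B. S., G. W. Imbens, and G. Ridder (2014): ``Complementarity and aggregate implications of assortative matching: a nonparametric analysis,'' \emph{Quantitative Economics}, 5.

Gupta, V. and P. Rusmevichientong (2021): ``Small-data, large-scale linear optimization with uncertain objectives,'' \emph{Management Science}, 67.

Hazard, Y. and T. Kitagawa (2025): ``Who with whom? Learning optimal matching policies,'' arXiv:2507.13567.

Hundrieser, S., G. Mordant, C. A. Weitkamp, and A. Munk (2024): ``Empirical optimal transport under estimated costs: distributional limits and statistical applications,'' \emph{Stochastic Processes and their Applications}, 178.

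Janson, S. (2004): ``Large deviations for sums of partly dependent random variables,'' \emph{Random Structures \& Algorithms}, 24.

Landa, B. (2022): ``Scaling positive random matrices: concentration and asymptotic convergence,'' \emph{Electronic Communications in Probability}, 27.

Lifshits, M. and G. Mordant (2022): ``Extrema of multinomial assignment process,'' arXiv:2209.05028.

Mordant, G. and J. Segers (2021): ``Maxima and near-maxima of a Gaussian random assignment field,'' \emph{Statistics \& Probability Letters}, 173.

Peng, K. and N. Garg (2024): ``Wisdom and foolishness of noisy matching markets,'' arXiv:2402.16771.

Peyr\'e, G. and M. Cuturi (2019): ``Computational optimal transport,'' \emph{Foundations and Trends in Machine Learning}, 11.

Pratt, J. W. (1964): ``Risk aversion in the small and in the large,'' \emph{Econometrica}, 32.

Sauer, N. (1972): ``On the density of families of sets,'' \emph{Journal of Combinatorial Theory, Series A}, 13.

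Shimer, R. and L. Smith (2000): ``Assortative matching and search,'' \emph{Econometrica}, 68.

Smith, J. E. and R. L. Winkler (2006): ``The optimizer's curse: skepticism and postdecision surprise in decision analysis,'' \emph{Management Science}, 52.

Villani, C. (2009): \emph{Optimal Transport: Old and New}, Springer.
\par}

\end{document}
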